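# Sharp Bounds on the Value of Looking Ahead in Repeated Infrastructure Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that can renew capital of lifetime $T$ indefinitely faces an optimal multiple stopping problem. Dahlgren and Leung compute its investment threshold as the limit of the thresholds for $k$ investments. We determine how much of the optimal value is guaranteed when the $k$-th threshold is used forever, assuming that the discount rate $r>0$ exceeds the growth rate of the price.

For a plant that can suspend production, under a geometric Brownian price with nonnegative drift, the single-investment threshold already earns more than half of the optimum. No fixed $k$ improves this constant. For a plant that cannot suspend production, the sharp constant is $2/e$ over geometric Brownian prices and $1/2$ over exponential Lévy prices, again for every $k$. In the Brownian case without suspension we also find the exact worst case for each horizon $kT$. The worst relative loss is asymptotic to $\kappa/(rkT)$ with $\kappa\approx0.183$, so it does not decay geometrically. For the general rewards admitted by the theorem of Dahlgren and Leung, no positive guarantee exists.

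*Keywords:* optimal multiple stopping, real option, lead time, operational flexibility, rolling horizon

## 1. Introduction

Modular equipment in the energy and process industries wears out sooner than the large plants it replaces, so its owner faces the same investment decision many times. Standard real option analysis treats each decision as if it were the last (Dixit and Pindyck, 1994). This sets the investment threshold too high, since postponing one project also postpones its successors.

Dahlgren and Leung (2015) model this effect as a multiple stopping problem with lifetime $T$ and lead time $\nu$, driven by a geometric Brownian motion (GBM) with drift $\alpha<r$. Under a convexity condition, the threshold $x_k^*$ for $k$ remaining investments decreases to a limit $x_\infty^*$, and the value functions converge with error $O(e^{-(r-\alpha)kT})$. Their algorithm stops after finitely many iterations. In their main example the threshold falls from $0.85$ to $0.44$, and they observe that lead time has little influence on the speed of convergence.

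We ask how far these results can be strengthened into guarantees for the firm's decisions. Let $\rho_k$ be the fraction of the optimal value earned, at the worst initial price, by a firm that always plans $k$ investments ahead and hence always uses $x_k^*$. Our main results identify the infimum of $\rho_k$ over the model parameters. In each case below it is the same for every $k$.

| Reward | Price | $\inf\rho_k$ |
|---|---|---|
| Production can be suspended | GBM, $0\le\alpha<r$ | $1/2$ |
| Production cannot be suspended | GBM, $\alpha<r$ | $2/e$ |
| Production cannot be suspended | exponential Lévy, $\alpha<r$ | $1/2$ |
| Any reward in Theorem 1 of Dahlgren and Leung | GBM, $\alpha<r$ | $0$ |

We also obtain lower bounds on the number of iterations. In the first row, any guarantee above $1/2$ that holds for all investment costs requires $k$ of order at least $\sqrt\nu$. In the second, a relative loss of at most $\varepsilon$ for all GBMs requires $rkT\ge(\kappa+o(1))/\varepsilon$, and this is sharp.

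Refracted multiple stopping was developed for swing options by Carmona and Touzi (2008). Leung et al. (2015) and Long and Zhang (2019) prove optimality and monotonicity of thresholds in Lévy models. Christensen and Lempa (2015) solve problems with infinitely many rights and exponential refraction times. The cost of rules of thumb for a single project is studied by McDonald (2000) and Dobbs (2009). To our knowledge, no parameter-free guarantee for $x_k^*$ was previously known. Our starting point is the representation of a reward through the running maximum, which goes back to Darling et al. (1972), Mordecki (2002) and Surya (2007). Its recursive use is due to Long and Zhang (2019).

Section 2 sets up the problem and evaluates threshold rules. Section 3 contains the bounds and the matching examples, Section 4 applies them, and Section 5 concludes.

## 2. Problem Formulation

The output price is $e^{y+Y_t}$, where $Y$ is a Lévy process with $Y_0=0$ whose paths are not almost surely nonincreasing. We assume $\mathbb Ee^{Y_t}=e^{\alpha t}$ and $r>\max\{0,\alpha\}$. Functions are written in terms of the log price $y$, and
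$$P_th(y)=\mathbb Eh(y+Y_t),\qquad q=e^{-rT},\qquad Q=qP_T,\qquad\theta=e^{-(r-\alpha)T}.$$
An investment with cost $I>0$, lifetime $T>0$, lead time $\nu\ge0$ and cash flow $f$ has net present value
$$\psi=-I+\int_\nu^{\nu+T}e^{-rt}P_tf\,dt.$$
With an operating cost $c>0$, we consider a flexible and a rigid plant.

- **Model F.** $f(y)=(e^y-c)^+$ and $Y_t=(\alpha-\sigma^2/2)t+\sigma B_t$, where $B$ is a standard Brownian motion, $\sigma>0$ and $0\le\alpha<r$.
- **Model R.** $f(y)=e^y-c$, and $Y$ is any Lévy process as above.

For $1\le k\le\infty$, let
$$v^{(k)}(y)=\sup\mathbb E\sum_{i=1}^ke^{-r\tau_i}\psi(y+Y_{\tau_i}),$$
where the supremum is over stopping times with $\tau_{i+1}\ge\tau_i+T$, and infinite times contribute zero. Let $J^b(y)$ be the value of investing, with no limit on the number of investments, whenever this constraint permits and the log price is at least $b$.

Let $\mathbf e$ be an independent exponential time of rate $r$. Put $S_n=Y_{nT}$, $N=\lfloor\mathbf e/T\rfloor$, and
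$$M=\sup_{t\le\mathbf e}Y_t,\qquad\overline S=\max_{0\le n\le N}S_n,\qquad\underline S=\min_{0\le n\le N}S_n.$$
We use the Wiener–Hopf factorization (Feller, 1971, Ch. XVIII; Kyprianou, 2014, Ch. 6): $S_N-\underline S$ is independent of $\underline S$ and distributed as $\overline S$, and likewise for $Y$ on $[0,\mathbf e]$. In particular,
$$A:=\mathbb Ee^M\in(1,\infty).$$
If $Y$ has no positive jumps, then $M$ is exponential with rate $\gamma>1$, where $\mathbb Ee^{\gamma Y_1}=e^r$. In that case $A=\gamma/(\gamma-1)$, and we write $\tilde h(y)=e^{-\gamma y}h(y)$.

For $|h|\le C(1+e^y)$, let $\mathcal Mh(y)=\mathbb Eh(y+M)$. This operator commutes with $Q$. If $\tau_b=\inf\{t\ge0:y+Y_t\ge b\}$, then $\{\tau_b\le\mathbf e\}=\{y+M\ge b\}$ almost surely, and the strong Markov property gives
$$\mathbb E\big[e^{-r\tau_b}\mathcal Mh(y+Y_{\tau_b})\big]=\mathcal M(h1_{[b,\infty)})(y).\tag{1}$$

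In both models $\psi=\mathcal M\phi$ for a continuous $\phi$ with $\phi\le Ce^y$ and $\phi(-\infty)<0$. In Model F, take $\phi=\psi-\psi'/\gamma$. In Model R, $\psi=ae^y-a'$ with $a,a'>0$, and we take $\phi=ae^y/A-a'$. Define
$$u_0=0,\qquad\phi_k=\phi+Qu_{k-1},\qquad u_k=\phi_k^+,\qquad W(y)=\mathbb E\phi(y+\overline S).$$
For GBM, this recursion is the algorithm of Dahlgren and Leung divided by $\gamma$. Since $u_k\le\phi^++Qu_{k-1}$,
$$\phi_k\le\phi+\sum_{n=1}^{k-1}Q^n\phi^+.\tag{2}$$
The next proposition holds for every $I>0$. Its proof is in Appendix A.

**Proposition 1.** *In both models, $\phi_k$ has a unique zero $b_k$, where it changes from negative to positive, and $[b_k,\infty)$ is the exercise region with $k$ investments left. The sequence $(b_k)$ is nonincreasing. Its limit $b_\infty$ is the unique zero of the nondecreasing function $W$, and $v^{(\infty)}=J^{b_\infty}$. For every $b$,*
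$$J^b(y)=\frac1{1-q}\,\mathbb E\big[\mathcal M(W1_{[b,\infty)})(y+\underline S)\big].\tag{3}$$

We set $x_k^*=e^{b_k}$ and
$$\rho_k=\inf_y\frac{J^{b_k}(y)}{v^{(\infty)}(y)}.$$
By (3), $\rho_k$ is nondecreasing in $k$. Without positive jumps, $\mathcal M(W1_{[b,\infty)})(z)=\gamma e^{\gamma z}\int_{z\vee b}^\infty\tilde W$. The infimum is then attained at every $y\le b_\infty$, and
$$\rho_k=\int_{b_k}^\infty\tilde W\Big/\int_{\mathbb R}\tilde W^+.\tag{4}$$

## 3. Analytical Results

For $z\ge1$, the fraction of the integral of $e^{-\gamma y}(e^y-1)^+$ that lies to the right of $\log z$ is
$$G_\gamma(z)=\frac{1+\gamma(z-1)}{z^\gamma}=1-\gamma(\gamma-1)\int_1^z(x-1)x^{-\gamma-1}dx.\tag{5}$$
We have
$$G_\gamma\Big(\frac\gamma{\gamma-1}\Big)=\Big(2-\frac1\gamma\Big)\Big(1-\frac1\gamma\Big)^{\gamma-1}=\frac2e\exp\sum_{n\ge1}\frac{1}{n\gamma^{n}}\Big(\frac1{n+1}-\frac1{2^n}\Big).\tag{6}$$
This exceeds $2/e$ and tends to $2/e$ as $\gamma\to\infty$.

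### 3.1. Plants with Operational Flexibility

In Model F, put
$$w=e^{-r\nu}P_\nu f,\qquad K=\frac{rI}{1-q},\qquad g=w-K,$$
so that $\psi=\int_0^Te^{-rt}P_tg\,dt$. Since $\tilde\psi'=-\gamma\tilde\phi$, the threshold $b_1$ is the unique maximizer of $\tilde\psi$. By (4), we must compare this mode with the median of $\tilde W^+$. We compare both with $\tilde g$. The following three lemmas do not use Proposition 1.

**Lemma 1.** *Let $s,t\ge0$. On $\{w>0\}$, the ratio $P_tw/w$ is nonincreasing and at least $1$, while $w(\cdot-s)/w$ is nondecreasing and at most $1$. The same holds for $g$ on $\{g>0\}$.*

**Proof.** For $e^y>c$,
$$\frac{P_tf(y)}{f(y)}=e^{\alpha t}+\frac{c(e^{\alpha t}-1)+\mathbb E(c-e^{y+Y_t})^+}{e^y-c}.$$
This is nonincreasing and at least $1$ because $\alpha\ge0$. Also, $f(\cdot-s)/f$ is nondecreasing and at most $1$.

The Gaussian kernel has a monotone likelihood ratio, which gives the following property (Karlin, 1968).

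> (MLR) If $t>0$, $h\ge0$ is not almost everywhere zero, and $p$ is bounded and monotone, then $P_t(ph)/P_th$ is monotone in the same direction as $p$.

Applying this at time $\nu$ to $f/P_tf$ and to $f(\cdot-s)/f$ proves the claims for $w$. On $\{g>0\}$, the function $w/g=1+K/g$ is positive and nonincreasing, and
$$\frac{P_tg}g=1+\Big(\frac{P_tw}w-1\Big)\frac wg,\qquad\frac{g(\cdot-s)}g=1-\Big(1-\frac{w(\cdot-s)}w\Big)\frac wg.\qquad\square$$

**Lemma 2.** *There is a random variable $O\ge0$, whose law depends only on $\alpha,\sigma,r,T$, such that*
$$W(y)=\frac{1-q}r\,\mathbb Eg(y-O).$$

**Proof.** Let $\beta>0$ solve $\mathbb Ee^{-\beta Y_1}=e^r$, and let $\mathcal Nh(y)=\int_0^\infty\beta e^{-\beta s}h(y-s)\,ds$. The resolvent $\mathcal R=\int_0^\infty e^{-rt}P_t\,dt$ factors as $r\mathcal R=\mathcal M\mathcal N$. Since $\psi=\mathcal R(g-Qg)$,
$$\phi=r^{-1}\mathcal N(g-Qg).\tag{7}$$

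Let $\tau=\inf\{n:S_n<0\}$, and let $\pi(dx)=\mathbb E[q^\tau;-S_\tau\in dx]$ have Laplace transform $\hat\pi$. Decomposing at the ladder epochs gives
$$\mathbb Ee^{\lambda\underline S}=\frac{1-\hat\pi(0)}{1-\hat\pi(\lambda)},\qquad\lambda\ge0.$$
Under the measure with density process $q^ne^{-\beta S_n}$, the walk has negative drift. Hence $\int e^{\beta x}\pi(dx)=1$. Let $O$ have density
$$\frac\beta{1-\hat\pi(0)}\int_{(s,\infty)}e^{\beta(x-s)}\pi(dx),\qquad s>0.$$
Its Laplace transform is $\frac\beta{\beta+\lambda}\cdot\frac{1-\hat\pi(\lambda)}{1-\hat\pi(0)}$. So it is a probability density, and with $O$ taken independent, $O-\underline S$ is exponential with rate $\beta$.

By (7) and the Wiener–Hopf factorization, $W(y)=r^{-1}\mathbb E(g-Qg)(y+S_N-O)$. The claim follows from $\mathbb Eh(\cdot+S_N)=(1-q)\sum_{n\ge0}Q^nh$. $\square$

With $\mu=\alpha+(\gamma-\frac12)\sigma^2>0$, exponential tilting gives
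$$e^{-\gamma y}e^{-rt}P_th(y)=\mathbb E\tilde h(y+\mu t+\sigma B_t).\tag{8}$$
The function $\tilde g$ tends to $-\infty$ on the left and to $0$ from above on the right. It therefore has a global maximizer $m$, and $g(m)>0$.

**Lemma 3.** *If $\nu>0$, then $\tilde g(m+s)>\tilde g(m-s)$ for every $s>0$.*

**Proof.** Put $g_0=f-Ke^{r\nu}$, $z=\log(c+Ke^{r\nu})$, $m'=m+\mu\nu$, and
$$D(t)=\tilde g_0(m'+t)-\tilde g_0(m'-t),\qquad t>0.$$
The function $\tilde g_0$ is negative and strictly increasing below $z$, and positive above $z$. Thus $D(t)>0$ if $m'-t\le z$. Otherwise,
$$D(t)=2e^{-\gamma m'}\big[e^z\sinh(\gamma t)-e^{m'}\sinh((\gamma-1)t)\big].$$
The ratio $\sinh(\gamma t)/\sinh((\gamma-1)t)$ is strictly increasing. Hence there is $t_0\ge0$ with $D<0$ on $(0,t_0)$ and $D>0$ on $(t_0,\infty)$.

Let $n_v$ be the centered normal density with variance $v=\sigma^2\nu$. By (8),
$$\tilde g(m+s)-\tilde g(m-s)=2e^{-s^2/(2v)}\int_0^\infty D(t)n_v(t)\sinh(st/v)\,dt.$$
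Differentiating at $s=0$ and using $\tilde g'(m)=0$ gives $\int_0^\infty tD(t)n_v(t)\,dt=0$. In particular $t_0>0$, and the integral in the last display equals
$$\int_0^\infty tD(t)n_v(t)\Big[\frac{\sinh(st/v)}t-\frac{\sinh(st_0/v)}{t_0}\Big]dt.$$
The bracket has the same sign as $D(t)$, so the integral is positive. $\square$

**Theorem 1.** *Consider Model F.*

*(i) For all parameters and all $k$, we have $\rho_k>1/2$. If $\nu=0$, then $\rho_k>2/e$.*

*(ii) Fix $\alpha,\sigma,r,T,c$. If $k=k(\nu)=o(\sqrt\nu)$, and in particular if $k$ is fixed, then*
$$\lim_{\nu\to\infty}\ \inf_{I>0}\rho_k=\frac12.$$

**Proof.** (i) By Lemma 1, $\psi/g$ is positive and nonincreasing on $\{g>0\}$. Hence $\tilde\psi(y)\le\tilde\psi(m)$ for $y\ge m$, and so $b_k\le b_1\le m$.

By Lemmas 1 and 2, $W\le0$ on $\{g\le0\}$ and $W/g$ is nondecreasing on $\{g>0\}$. Thus $\tilde W^+$ is $\tilde g^+$ times a nonnegative nondecreasing function, and (4) gives
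$$\rho_k\ge\frac{\int_m^\infty\tilde W^+}{\int_{\mathbb R}\tilde W^+}\ge\frac{\int_m^\infty\tilde g^+}{\int_{\mathbb R}\tilde g^+}.$$
For $\nu>0$, the last ratio exceeds $1/2$ by Lemma 3. For $\nu=0$, we have $g^+=(e^y-c-K)^+$ and $e^m=(c+K)\gamma/(\gamma-1)$, so the ratio equals (6).

(ii) We show that $\tilde W^+$ can be made close to a wide Gaussian density, while $b_k$ cannot lie far to the left of its center.

Put $s=\sigma\sqrt\nu$. Take independent variables $\Xi,U,Z$, also independent of $B$. Here $\Xi\ge\log c$ has density proportional to $\tilde f$, $U$ is uniform on $[0,T]$, and $Z$ is standard normal. Set $V=\Xi-\mu U-\sigma B_U$.

The functions $\psi_\circ=\psi+I$, $\phi_\circ=\phi+I$ and $W_\circ=W+I$ do not depend on $I$. By (8), $\tilde\psi_\circ$ is a positive multiple of the density of $V-\mu\nu+sZ$. Differentiating gives
$$\tilde\phi_\circ(y)=Cs^{-2}\,\mathbb E\chi\Big(\frac{y+\mu\nu-V}s\Big),\qquad\chi(\xi)=\xi e^{-\xi^2/2},\quad C>0.$$
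Fix $\varepsilon>0$ and let $y_\nu=-\mu\nu-\varepsilon s$. Using (2), (8), $\phi\le\phi_\circ$ and $\chi^+\le1_{(0,\infty)}$, we obtain
$$C^{-1}s^2\tilde\phi_k(y_\nu)\le\mathbb E\chi(-\varepsilon-V/s)+\sum_{n=1}^{k-1}\mathbb P(\mu nT+\sigma B'_{nT}-V>\varepsilon s),$$
where $B'$ is an independent Brownian motion.

The first term tends to $\chi(-\varepsilon)<0$. Each variable in the sum is at most $\mu kT-\log c=o(s)$ plus a centered variable of variance at most $\sigma^2kT$. By Chebyshev's inequality, the sum is $O(k^2/s^2)=o(1)$. Therefore, for large $\nu$, we have $b_k>y_\nu$ for every $I>0$.

By Lemma 2 and (8), $\tilde W_\circ$ is a multiple of the density of $V'-\mu\nu+sZ$. Here $V'$ is the sum of $\Xi$ and an independent exponentially tilted copy of $O$, so its law does not depend on $\nu$. As $I\downarrow0$, monotone convergence gives $\int\tilde W^+\uparrow\int\tilde W_\circ$. By (4),
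$$\inf_{I>0}\rho_k\le\mathbb P(V'+sZ\ge-\varepsilon s)\longrightarrow\mathbb P(Z\ge-\varepsilon).$$
Let $\varepsilon\downarrow0$ and combine with (i). $\square$

**Remark 1.** Dahlgren and Leung verify their convexity condition under a lower bound on $I$, whereas part (ii) takes $I$ small. By Proposition 1, the thresholds in this example are still the true optimal thresholds for $k$ investments.

### 3.2. Plants without Operational Flexibility

In Model R, put
$$H=rkT,\qquad\Theta=\frac{1-e^{-H}}{1-e^{-H/A}}.$$
Among all Lévy models with a given $A$, deterministic growth makes the thresholds converge most slowly. Appendix B proves this in the following form.

**Proposition 2.** *In Model R, $x_k^*/x_\infty^*\le\Theta$. For given $\gamma>1$, $r$, $k$ and $T$, this bound is approached by GBMs with exponent $\gamma$ as $\sigma\downarrow0$.*

**Theorem 2.** *Consider Model R.*

*(i) We have*
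$$\rho_k\ge\frac H{H+1-e^{-H}}>\frac12.$$
*For each $k$, the infimum of $\rho_k$ over $Y$ and $T$ is $1/2$.*

*(ii) If $Y$ has no positive jumps, then $\rho_k\ge G_\gamma(\Theta)>2/e$. For given $\gamma,r,k,T$, the infimum of $\rho_k$ over GBMs equals $G_\gamma(\Theta)$. For each $k$, the infimum over all GBMs and all $T$ is $2/e$.*

*(iii) For given $r,k,T$, the supremum of $1-\rho_k$ over GBMs with $\alpha<r$ is a function $L(H)$ of $H$ alone, and*
$$\lim_{H\to\infty}HL(H)=\kappa:=\max_{z>0}\,z\big(-\log(1-e^{-z})-e^{-z}\big)\approx0.183.$$

**Proof.** Let $z=H/A$ and $\ell(x)=\int_0^1e^{-xs}ds$. Since $\ell$ is log-convex,
$$\delta:=\frac{\Theta-1}{A-1}=\frac{\ell(H-z)}{\ell(-z)}\le\ell(H)<1.\tag{9}$$
Translate $y$ and rescale the reward so that $W(y)=e^y-1$. Then $b_\infty=0$ and $X:=e^{b_k}\le\Theta$.

(i) We claim that
$$\mathcal M(W1_{[0,b_k)})\le\frac\delta{1+\delta}\,\mathcal M(W^+).\tag{10}$$
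By (3) and (9), this gives $\rho_k\ge1/(1+\ell(H))$, which is the stated bound.

The left side of (10) vanishes for $y\ge b_k$. By (1) with $b=0$, the case $y<0$ follows from the case $y\ge0$. So take $0\le y<b_k$, and put $x=e^y$ and $d=b_k-y$.

By the strong Markov property, the tail $\Pi(s)=\mathbb P(M\ge s)$ satisfies $\Pi(s)\Pi(d-s)\le\Pi(d)$ for $0\le s\le d$. Hence $\Pi(s)+\Pi(d-s)\le1+\Pi(d)$, and
$$\mathbb E[M;M<d]=\int_0^d(\Pi(s)-\Pi(d))\,ds\le\frac d2\,\mathbb P(M<d).$$
On $\{M<d\}$, convexity gives $xe^M\le x+(X-x)M/d$. Therefore
$$\mathcal M(W1_{[0,b_k)})(y)\le\frac{(x-1)+(\Theta-1)}2\le\frac\delta{1+\delta}\big[(x-1)+(A-1)\big].$$
The second inequality is affine in $x$ and holds at $x=1$ and at $x=\Theta$. Since $(x-1)+(A-1)\le xA-1=\mathcal M(W^+)(y)$, this proves (10).

For sharpness, let $Y$ be a Poisson process with small rate $\lambda$. Then $\underline S=0$, $A=r/(r-\alpha)$ and $\mathbb P(M=0)=r/(r+\lambda)$. Letting $y\uparrow b_k$ in (3) gives
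$$1-\rho_k\ge\frac r{r+\lambda}\cdot\frac{X-1}{XA-1}.$$
Now fix $k$ and let $T\downarrow0$. In units where $\phi=e^y-1$, we have $Q^n\phi^+(y)\le e^{\alpha nT}-1\to0$ for $y<0$. Thus (2) gives $x_k^*/x_1^*\to1$. Also,
$$x_1^*/x_\infty^*=\mathbb Ee^{\overline S}=\frac{1-q}{1-\theta}\to A.$$
So $X\to A$, and the lower bound on the loss tends to $r/((r+\lambda)(A+1))$. This tends to $1/2$ as $\lambda\downarrow0$.

(ii) By (4) and (5), $\rho_k=G_\gamma(X)$. The function $G_\gamma$ is decreasing, and $X\le\Theta<A$. Proposition 2 and (6) give the first two claims. For the third, let $T\downarrow0$, so that $\Theta\to A$, and then let $\gamma\to\infty$.

(iii) By (ii), $L(H)=\sup_{\gamma>1}(1-G_\gamma(\Theta))$. Parametrize by $z=H(\gamma-1)/\gamma\in(0,H)$. Since $\Theta\le1/(1-e^{-z})$, equation (5) gives
$$H(1-G_\gamma(\Theta))=\gamma^2z\int_1^\Theta(x-1)x^{-\gamma-1}dx\le\gamma^2z\big(-\log(1-e^{-z})-e^{-z}\big).$$
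For fixed $z$ and $H\to\infty$, we have $\gamma\to1$ and the two sides have the same limit. Hence $\liminf HL(H)\ge\kappa$.

For $z\le\sqrt H$, the right side is at most $(1+o(1))\kappa$ uniformly. For $z>\sqrt H$, (5) and (9) give
$$1-G_\gamma(\Theta)\le(\gamma-1)(\Theta-1)=\delta\le\frac z{e^z-1}.$$
In that range $H(1-G_\gamma(\Theta))\le z^3/(e^z-1)$, which tends to $0$ uniformly. $\square$

### 3.3. General Reward Functions

Theorem 1 of Dahlgren and Leung (2015) covers smooth increasing rewards that have an affine upper bound in the price $x=e^y$ and a unique break-even point. It requires $\Lambda\psi=\gamma\phi$ to be convex in $x$ beyond that point and eventually increasing. These hypotheses alone give no guarantee.

**Proposition 3.** *Fix a GBM with $\alpha<r$, a lifetime $T$ and an integer $k$. The infimum of $\rho_k$ over these rewards is $0$.*

**Proof.** Take a smooth convex function $j$ that vanishes on $[0,1]$, is positive on $(1,\infty)$, and equals $x-2$ for $x\ge3$. Let $\phi(y)=j(e^y)-\varepsilon$. Then $\psi=\mathcal M\phi$ satisfies the hypotheses. Since $\phi$ is nondecreasing, the proof of Proposition 1 for Model R applies, and so does (4).

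For each $p\ge1$ we have $j(x)\le x^p$, so (2) gives $\phi_k(y)\le-\varepsilon+C_pe^{py}$. As $p$ is arbitrary, $\max\{-b_k,0\}=o(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$. Since $\overline S\le M$, we also have $W\le A\min\{e^{\gamma y},e^y\}$. The numerator in (4) is therefore $o(\log(1/\varepsilon))$.

Because $q\,\mathbb Ee^{\gamma S_1}=1$, Cramér's estimate says that $e^{\gamma s}\mathbb P(\overline S>s)$ has a positive limit (Feller, 1971, XI.6 and XII.5). Thus, for some $c_0>0$ and all $y\le0$,
$$W(y)+\varepsilon\ge\mathbb P(\overline S\ge\log3-y)\ge c_0e^{\gamma y}.$$
The denominator in (4) is at least $\frac{c_0}{2\gamma}\log\frac{c_0}{2\varepsilon}$, so $\rho_k\to0$. $\square$

## 4. Application to Infrastructure Investments

The default parameters of Dahlgren and Leung are $r=10\%$, $\alpha=5\%$, $\sigma=20\%$ and $T=5$ years, so $\gamma\approx1.608$. For a plant that cannot suspend production, Proposition 2 and Theorem 2(ii) give the following bounds. They hold for all $I$, $c$ and $\nu$, and require no numerical solution of the recursion.

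| Investments planned, $k$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $x_k^*/x_\infty^*$ is at most | 2.29 | 2.01 | 1.51 | 1.17 | 1.03 |
| $\rho_k$ is at least | 0.81 | 0.85 | 0.93 | 0.98 | 0.999 |

By (6), the single-investment threshold retains more than $76\%$ of the value in this market, however short the lifetime. A large change in the threshold therefore need not indicate a comparable change in value.

The results also limit any rule that fixes the number of iterations in advance. By Theorem 2(iii), guaranteeing a loss of at most $\varepsilon$ for all GBMs takes $(\kappa+o(1))/(\varepsilon rT)$ iterations as $\varepsilon\downarrow0$. The slow cases have $\gamma$ close to $1$.

When production can be suspended, Theorem 1(ii) shows that no iteration count based only on $\alpha,\sigma,r,T,c$ guarantees any fraction above one half. The drop from $2/e$ to $1/2$ needs both operational flexibility and lead time: removing either restores the guarantee $2/e$.

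## 5. Conclusions

In the two cash flow models studied here, solving the full multiple stopping problem less than doubles the value of the repeated single-investment rule. For a rigid plant whose price has no upward jumps, the factor is less than $e/2$. These factors are sharp, and no fixed number of additional planned investments reduces them in the worst case.

For the flexible plant, the proof needs a nonnegative drift in Lemma 1. We do not know whether the guarantee $1/2$ persists for negative drift, or what the sharp constant is when suspension is combined with price jumps.

## Appendix A. Proof of Proposition 1

Induction gives $0\le u_k\le Ce^y/(1-\theta)$ and the continuity of $\phi_k$. We first show that $\phi_k$ changes sign once and that $V_k=\mathcal Mu_k$ is $r$-excessive.

*Model R.* Inductively, $\phi_k$ is nondecreasing, and strictly increasing where it exceeds $\phi(-\infty)<0$. It tends to $\infty$, so it has a unique zero. Since $u_k$ is nonnegative and nondecreasing,
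$$V_k(y)\ge\mathbb E\Big[u_k\Big(y+\sup_{t\le s\le\mathbf e}Y_s\Big);\ \mathbf e>t\Big]=e^{-rt}P_tV_k(y).$$

*Model F.* Suppose that $u_{k-1}=r^{-1}\mathcal N((1-p)w)$ for some nonincreasing $p:\mathbb R\to[0,1]$. This holds for $k=1$ with $p=1$. By (7), $\phi_k=r^{-1}\mathcal N\eta$, where $\eta=w-rI-Q(pw)$. On $\{w=0\}$ we have $\eta<0$. On $\{w>0\}$,
$$\frac\eta w=1-\frac{rI}w-\frac{Qw}w\cdot\frac{Q(pw)}{Qw}.$$
By Lemma 1 and (MLR), this is strictly increasing. It is negative where $w$ is small, it is always below $1$, and its limit at $+\infty$ is at least $1-\theta>0$.

Thus $\eta$ changes sign once, and so does
$$\phi_k(y)=\frac\beta re^{-\beta y}\int_{-\infty}^ye^{\beta z}\eta(z)\,dz.$$
Its zero $b_k$ lies to the right of the zero of $\eta$. Hence $\zeta=\eta1_{[b_k,\infty)}$ is nonnegative, and $u_k=r^{-1}\mathcal N\zeta$. The ratio $\zeta/w$, taken as $0$ below $b_k$, is nondecreasing with values in $[0,1]$. This completes the induction. Moreover, $V_k=\mathcal R\zeta$ is $r$-excessive.

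*Finitely many investments.* In both models,
$$V_k=\psi+QV_{k-1}+\mathcal M(\phi_k^-),$$
where $\phi_k^-=\max\{-\phi_k,0\}$. The last term vanishes exactly on $[b_k,\infty)$. Applying optional sampling successively at $\tau_i$ and $\tau_i+T$ gives $v^{(k)}\le V_k$. By (1), the thresholds $b_k,\dots,b_1$ attain $V_k$. This identifies the value function and the exercise region.

*Stationary rules.* For any admissible sequence of stopping times,
$$\mathbb E\big[e^{-r\tau_n}|\psi(y+Y_{\tau_n})|\big]\le C(q^{n-1}+e^y\theta^{n-1}).$$
So the series defining the values converge absolutely, and $v^{(k)}\to v^{(\infty)}$. Iterating (1) gives $J^b=\mathcal Mu^b$, where
$$u^b(y)=\sum_{n\ge0}q^n\,\mathbb E\Big[\phi(y+S_n);\ y+\min_{0\le j\le n}S_j\ge b\Big]=\frac{\mathbb E(W1_{[b,\infty)})(y+\underline S)}{1-q}.\tag{11}$$
The second equality is the Wiener–Hopf factorization. This proves (3).

*The limit.* We have $0\le u_{k+1}-u_k\le Q^ku_1\le C\theta^ke^y$. Hence $u_k$ increases to a continuous $u_\infty$, and $b_k$ is nonincreasing. Its limit $b_\infty$ is finite because $\phi+Qu_\infty$ is negative near $-\infty$.

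Passing to the limit gives $u_\infty(b_\infty)=0$ and $u_\infty=(\phi+Qu_\infty)1_{[b_\infty,\infty)}$. Iterating this equation shows that $u_\infty=u^{b_\infty}$, so $v^{(\infty)}=J^{b_\infty}$.

At $y=b=b_\infty$, equation (11) gives $W(b_\infty)\mathbb P(\underline S=0)=0$. Since $\mathbb P(\underline S=0)\ge1-q$, it follows that $W(b_\infty)=0$. Finally, $W$ is nondecreasing, and strictly increasing where it exceeds $W(-\infty)<0$. This is immediate in Model R and follows from Lemma 2 in Model F. $\square$

## Appendix B. Proof of Proposition 2

Normalize so that $\phi(y)=e^y-1$. Then $x_\infty^*=1/A_T$, where $A_T=\mathbb Ee^{\overline S}>1$.

*Step 1: a bound in terms of $A_T$.* Let
$$E_n=\{S_0,\dots,S_n\ge0\},\qquad a_n=q^n\mathbb P(E_n),\qquad c_n=q^n\mathbb E[e^{S_n};E_n].$$
Iterating $u_j\ge\phi_j1_{[y,\infty)}$ gives $\phi_k(y)\ge\sum_{n<k}(e^yc_n-a_n)$. Hence
$$\frac1{x_k^*}\ge\sum_{n<k}c_n\Big/\sum_{n<k}a_n.$$

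Put $F_n=\mathbb E\max_{0\le j\le n}e^{S_j}$, $d_0=1$ and $d_n=q^n(F_n-F_{n-1})$, so that $\sum_nd_n=A_T$. Apply the second equality in (11) to the function $e^y$, with $y=b=0$ and with $q$ replaced by $qs$, $0<s\le1$. This gives
$$\sum_nc_ns^n=\Big(\sum_na_ns^n\Big)\Big(\sum_nd_ns^n\Big).$$
Thus $\sum_{n<k}c_n=\sum_{n<k}a_nD_{k-1-n}$, where $D_n=d_0+\dots+d_n$.

For $n\ge1$, omitting time $0$ from the maximum gives
$$F_{n+1}-F_n\le\mathbb E\Big(e^{S_{n+1}}-\max_{1\le j\le n}e^{S_j}\Big)^+=e^{\alpha T}(F_n-F_{n-1}).$$
So $d_{n+1}\le\theta d_n$. Set $\omega=1-(1-q)/A_T$. Since $A_T\ge\mathbb Ee^{S_N}=(1-q)/(1-\theta)$, we have $\theta\le\omega$. Therefore
$$D_n\ge A_T-(A_T-1)\omega^n.$$

Both $\mathbb P(E_n)$ and $D_{k-1-n}$ are nonincreasing in $n$. Chebyshev's sum inequality with weights $q^n$ yields
$$\frac1{x_k^*}\ge\frac{\sum_{n<k}q^nD_{k-1-n}}{\sum_{n<k}q^n}\ge A_T\,\frac{1-\omega^k}{1-q^k},$$
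where the last step uses $\omega-q=(1-q)(A_T-1)/A_T$. Hence $x_k^*/x_\infty^*\le(1-q^k)/(1-\omega^k)$. It remains to show that $\omega\le q^{1/A}$.

*Step 2: comparison of $A_T$ with $A$.* The function $F(t)=\mathbb E\sup_{s\le t}e^{Y_s}$ is finite, continuous and nondecreasing, with $F(0)=1$. Omitting the times in $[0,u)$, as in Step 1, gives
$$F(t+u)-F(s+u)\le e^{\alpha u}(F(t)-F(s)),\qquad s<t.$$
Let $\lambda=r-r/A$. Since $A\ge\mathbb Ee^{Y_{\mathbf e}}=r/(r-\alpha)$, we have $\lambda\ge\alpha$. The mass that $e^{-\lambda s}dF(s)$ gives to an interval therefore does not increase when the interval is shifted to the right. Its distribution function is continuous and concave, so it has a nonincreasing density $p$. Then
$$A-1=\int_0^\infty e^{-rs/A}p(s)\,ds,$$
$$A_T-1\le\mathbb EF(NT)-1=\int_0^\infty q^{\lceil s/T\rceil}e^{rs}\,e^{-rs/A}p(s)\,ds.$$

The factor $q^{\lceil s/T\rceil}e^{rs}$ is $T$-periodic and increasing on each period. Apply Chebyshev's integral inequality on each period, with weight $e^{-rs/A}$, and sum over the periods. This gives
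$$A_T-1\le(A-1)\frac{\int_0^Tqe^{\lambda s}ds}{\int_0^Te^{-rs/A}ds}=\frac{q^{1/A}-q}{1-q^{1/A}}.$$
Equivalently, $\omega\le q^{1/A}$. This proves the bound.

*Step 3: sharpness.* First take $Y_t=\alpha t$ with $\alpha=r/\gamma$, so that $\theta=q^{1/A}$. Then
$$\phi_k(y)=\max_{1\le j\le k}\sum_{n<j}q^n(e^{y+\alpha nT}-1).$$
The summands change sign at most once, from negative to positive. So $\phi_k(y)\ge0$ exactly when the sum with $j=k$ is nonnegative. Therefore
$$x_k^*=\frac{(1-q^k)(1-\theta)}{(1-q)(1-\theta^k)},\qquad x_\infty^*=\frac{1-\theta}{1-q},$$
and their ratio is $\Theta$.

Now take GBMs with $\alpha=r/\gamma-\sigma^2(\gamma-1)/2$, all of which have exponent $\gamma$, and let $\sigma\downarrow0$. The functions $u_j$ are uniformly Lipschitz in $e^y$, and $e^{Y_T}\to e^{rT/\gamma}$ in $L^1$. By induction, $\phi_k$ converges pointwise to its strictly increasing deterministic counterpart, so $x_k^*$ converges to the value above. Since $x_\infty^*=1/A_T\le(1-\theta)/(1-q)$ and $\theta\to q^{1/A}$, we conclude that $x_k^*/x_\infty^*\to\Theta$. $\square$
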